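# Logarithmically Many Position Reports Can End "Sail Fast, Then Wait" in a First-come, First-served Port Queue with Linear Fuel Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether information alone can remove all waiting from a first-come, first-served port queue, and how often it must be refreshed. We extend the deterministic single-server game of Kitadai et al. by letting vessels revise their speed after each of several reports, all issued before the first arrival. Each unit of slow steaming saves fuel worth $\beta\in[0,1)$ units of berthing delay, and ties favour the vessel that was previously ahead. We determine exactly how many reports make just-in-time arrival a Nash equilibrium outcome in every instance whose full-speed queue peaks at $Q$ vessels. The number is $Q$ for $\beta=0$, and $\log Q/\log\frac1{1-\beta}+O_\beta(1)$ for $\beta>0$. Public position reports attain it, and no information policy does better. If the reporting platform can commit to stop after a deviation, a bounded number of extra reports makes the outcome subgame perfect. Hiding types or reordering vessels still requires a number of reports at least logarithmic in the expected queue at the port's opening.

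## 1 Introduction

In the tea race of 1866, the clippers *Ariel* and *Taeping* reached London on the same tide after more than three months at sea [2]. For most of that time neither crew knew where the other ship was, so neither could afford to ease off. Cargo ships bound for a port with a First-Come, First-Served (FCFS) policy face a similar problem. They hurry to protect their place and then lie at anchor, a practice called "Sail Fast, Then Wait" (SFTW). Proposed remedies usually change contracts or berthing rules [3, 4, 5].

Kitadai et al. [1] asked whether information could do the job instead. They showed that when earliest feasible arrival times are made public, a vessel may slow down, but only as far as the earliest arrival time of the vessel behind it. At Port Hedland this margin averages 1.54 hours, against a mean wait of 100.73 hours. Their result leaves open whether the rest of the waiting is beyond the reach of information.

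This paper shows that it is not, once information is refreshed during the voyage. Time lost at sea cannot be regained. A report that the follower has slowed down therefore proves that it can no longer arrive early, and the leader can safely slow down further. Each report then removes one place from the queue. When fuel has value the process is much faster, because a vessel that breaks ranks forfeits all the slow steaming still to come.

Our main results concern one server, equal deterministic service times, and a common fuel saving $\beta\in[0,1)$ per unit of delay. Reports precede the first arrival, and ties favour the vessel previously ahead. Let $Q$ be the peak queue when everyone sails at top speed, and define

$$L_0=0,\qquad L_K=1+\Big\lfloor \frac{L_{K-1}}{1-\beta}\Big\rfloor. \tag{1}$$

The contributions are the following.

1. **Exact threshold.** With $K$ public reports, just-in-time arrival is a Nash equilibrium outcome whenever $Q\le L_K$. Nobody waits, and nobody berths later than under SFTW. No information policy with $K$ reports achieves this for all instances with a larger peak. The threshold is exact for each individual instance if vessels never threaten to miss their own slots (Theorem 4.3).
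2. **Credible implementation.** If the platform can commit to stop reporting after a deviation, the outcome is subgame perfect. The number of extra reports is bounded in terms of $\beta$ alone (Theorem 4.7).
3. **Limits of persuasion.** Under any prior with finite means, any policy and any service order, eliminating waiting requires a number of reports at least logarithmic in the expected queue at the port's opening (Theorem 4.8).

We also show that, for distinct types, sufficiently frequent periodic reports sustain constant-speed just-in-time sailing as a Nash equilibrium with heterogeneous convex fuel curves, provided fuel savings alone never justify berthing later (Theorem 5.1).

Section 2 reviews earlier work and Section 3 sets up the game. Section 4 contains the equilibrium analysis, and Section 5 relates it to real voyages. Sections 6 and 7 discuss and conclude. Longer proofs are in the appendices.

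## 2 Literature Review

Arrival-time games go back to Vickrey [6] and Glazer and Hassin [7]; see [8] for a survey. Our cost is a weighted sum of berthing time and waiting time, as in the concert queueing game [9]. Heydaribeni and Savla [10] design information in a fluid arrival game in which each agent receives one signal. The closest work is [1], from which we take the queue and the identification of types with earliest feasible arrival times. In these models each player chooses its arrival time once.

A race for queue positions is also an all-pay contest with many prizes [11, 12]. Our Lemma 4.6 adapts the endpoint arguments used for such contests. Fudenberg et al. [14] showed that information lags permit leapfrogging in patent races. Goel, Yan and Zeidel [13] found that interim feedback leaves equilibrium payoffs at zero in a two-player, two-stage all-pay auction. In their game an early move sinks effort, whereas in ours it gives up the ability to exert effort later.

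The idea of dividing a concession into small observed steps is due to Schelling [15]. It has been developed for irreversible contributions [16, 17], revision games [18] and disarmament games [19]. Building cooperation backwards from a small margin at the end is familiar from finitely repeated games [20]. We use these ideas. To our knowledge they have not been applied to FCFS arrival games, and the number of observations needed to empty such a queue has not been determined.

## 3 Model

Vessels $N=\{1,\dots,n\}$ have types $0\le t_1\le\dots\le t_n$, where $t_i$ is the arrival time of vessel $i$ at top speed. The port opens at time $t_0\ge0$, when any earlier backlog has been cleared. It serves one vessel at a time in FCFS order, and we take the service time as the unit of time.

Let $s_i\ge t_i$ be the arrival time of vessel $i$ and $B_i$ its berthing time. Suppose the vessels served before $i$ form the set $A$ and arrive at $a_1\le\dots\le a_r$. Unrolling the FCFS recursion, as in [1], gives

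$$B_i=\max\{s_i,Z(A)\},\qquad Z(A)=\max\Big\{t_0+r,\ \max_{1\le p\le r}(a_p+r-p+1)\Big\}. \tag{2}$$

Each unit of slow steaming saves fuel worth $\beta\in[0,1)$. Up to a constant, the cost of vessel $i$ is

$$c_i=B_i-\beta s_i=(1-\beta)B_i+\beta(B_i-s_i),$$

and it minimises the expectation of $c_i$. The case $\beta=0$ corresponds to the preferences in [1].

Under SFTW, that is $s=t$, the vessels berth at the *slots*

$$b_1=\max\{t_0,t_1\},\qquad b_j=\max\{t_j,b_{j-1}+1\}.$$

The *peak queue* is $Q=\max_u\#\{j:t_j\le u<b_j\}$. The *just-in-time (JIT) outcome* is $s=b$, in which nobody waits and vessel $i$ has cost $(1-\beta)b_i$. We set $b_j=-\infty$ for $j\le0$ and $t_j=+\infty$ for $j>n$.

The voyage consists of at most $K\ge1$ *legs*. A vessel's *ETA* is the time at which it would arrive if it sailed at top speed from now on. Initially $e_i^0=t_i$. In leg $k$ the vessels simultaneously choose $e_i^k\ge e_i^{k-1}$, so keeping the ETA means sailing at top speed. The ETA after the last leg is $s_i$, and we put $e^k=s$ from then on. As in [1], any delay is feasible. The model describes voyages that are long compared with the queue, so that all legs begin before any vessel arrives.

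After each leg the vessels are ranked by ETA. Tied vessels keep their previous order, starting from the index order, and the final ranking is the service order. Overtaking thus requires being strictly earlier. This replaces the random tie-breaking of [1], to which we return in Corollary 4.4.

Before each leg a platform issues a *report*. An *information policy* sends each vessel a message, which may be private and random and may depend on the types and the whole past. The policy may also stop reporting, by publicly declaring the coming leg to be the last. During play, vessels observe only their own moves and messages. There are no payments, and the platform cannot influence the berthing rule.

Under *public reporting*, all current ETAs are published before each of the $K$ legs. Except in Section 4.3, the types are common knowledge. Apart from ties, the complete information game of [1] is the case $K=1$, $\beta=0$.

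## 4 Equilibrium Analysis

### 4.1 The Exact Number of Reports

We begin with three properties of the queue.

**Lemma 4.1.**

(a) For $1\le j\le l\le n$ we have $b_l\ge b_j+l-j$, with equality if $t_l\le b_j$. Moreover, $t_j\ge b_{j-q}$ for all $q\ge Q$.

(b) In any outcome, the vessel served $m$-th berths no earlier than $b_m$ and has cost at least $(1-\beta)b_m$.

(c) $Z(A)$ is continuous and nondecreasing in the arrival times, and nondecreasing in $A$. Adding to $A$ one vessel that arrives by time $x$ raises $\max\{x,Z(A)\}$ by at most $1$.

*Proof.* The first claim of (a) follows from the recursion for $b$. If $t_j<b_{j-q}$, then under SFTW the $q+1$ vessels $j-q,\dots,j$ are all waiting at time $t_j$, so $q<Q$.

For (b), the $m$-th smallest arrival time is at least $t_m$. Induction on $m$ gives the bound on the berthing time, and $c_i\ge(1-\beta)B_i$.

Continuity and monotonicity in (c) follow from (2). Adding a vessel raises each old term of (2) by at most $1$. The new term exceeds the old term of the next vessel in line by at most $1$, and it is at most $x+1$ if there is no such vessel. ∎

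**Definition 4.2.** A strategy of vessel $j$ is *punctual* if, whatever the other vessels do, it never leads to an ETA later than $b_j$.

Punctuality excludes threats to leave the berth idle by missing one's own slot.

**Theorem 4.3.** *Let $\beta\in[0,1)$ and let $L_K$ be given by (1).*

*(a) If $Q\le L_K$, public reporting with $K$ reports has a Nash equilibrium in pure punctual strategies whose outcome is JIT.*

*(b) If some information policy with at most $K$ reports has a Nash equilibrium in punctual, possibly mixed, strategies whose outcome is almost surely JIT, then $Q\le L_K$. Punctuality need not be assumed if the queue peaks before the port opens, that is, if $Q=\#\{j:t_j<t_0\}$.*

In the equilibrium, each vessel moves its ETA in leg $k$ back to the slot of the vessel $q_k=L_{K-k}$ places ahead of it. A vessel that holds top speed instead passes at most $q_{k-1}-q_k-1$ others, and each place is worth $1-\beta$. The others then stop slowing down, so the deviator must wait at least $q_k$ units to keep its gain, at a cost of $\beta q_k$. Recursion (1) balances these two amounts. The proof is in Appendix A.

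For every $Q\ge1$ there is an instance whose queue peaks at $Q$ before the port opens. Hence the least number of reports that works for all instances with peak $Q$, with no restriction on policies or strategies, is exactly

$$K^*(Q)=\min\{K:L_K\ge Q\}.$$

For $\beta=0$ this equals $Q$. For $\beta>0$, put $\lambda=1/(1-\beta)$. Then (1) gives $\lambda^{K-1}\le L_K\le\lambda^{K-1}/\beta$, so

$$K^*(Q)=\log_\lambda Q+O_\beta(1). \tag{3}$$

The positive half of the theorem survives changes to the fuel savings and to the tie rule.

**Corollary 4.4.** *(a) Theorem 4.3(a) remains true for costs $B_i-\phi_i(s_i)$, where each $\phi_i$ has all its difference quotients in $[\beta,1]$.*

*(b) Suppose the types are distinct, $\beta$ is zero or irrational, and $Q<L_K$. Then the conclusion of Theorem 4.3(a) holds under any tie-breaking rule.*

### 4.2 Credible Threats

For $\beta>0$, the threat to sail at top speed need not be credible, since each punisher would like to save some fuel. We therefore let the platform stop reporting after a deviation, and let the vessels play an equilibrium of the race that remains.

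Label the vessels by their rank at the start of that race, and let $f_1\le\dots\le f_n$ be their ETAs. In the *final race* $\Gamma(f)$, rank $m$ chooses $s_m\ge f_m$, and ties go to the lower rank.

**Lemma 4.5.** *$\Gamma(f)$ has a mixed Nash equilibrium, which can be chosen as a Borel function of $f$.*

We do not compute these equilibria. The following bounds hold for all of them.

**Lemma 4.6.** *Let $C_m$ be the expected cost of rank $m$ in a mixed equilibrium of $\Gamma(f)$. Then*

$$C_m\ge(1-\beta)b_m, \tag{4}$$

$$C_m\ge\min\{b_m-\beta f_l,\ C_l-1\}\qquad\text{for all } l>m. \tag{5}$$

Inequality (5) expresses a dichotomy. Either the first $m$ vessels all arrive by time $f_l$, which forces waiting, or rank $l$ can join them and do almost as well as they do. Both lemmas are proved in Appendix B.

**Theorem 4.7.** *For every $\beta\in[0,1)$ there is a constant $\kappa_\beta$ with the following property. For every instance with $Q\ge1$, there is a policy that publishes all ETAs, stops reporting once a report shows a deviation from a fixed plan, and issues at most*

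$$\min\{Q,\ K^*(Q)+\kappa_\beta\}$$

*reports, under which JIT is the outcome of a subgame perfect equilibrium. For $\beta=0$ no stopping is needed.*

The difficulty lies at the tail of a queue. A vessel there has nobody behind it, so the race offers little with which to punish it. Our plan therefore moves a growing rear guard back in steps too small to permit overtaking. Any vessel that could overtake has part of this guard behind it, and repeated use of (5) carries the resulting pressure forward to the position it takes. The proof is in Appendix C.

Theorems 4.3 and 4.7 together show that, for $\beta>0$, the worst-case number of reports is $\log_\lambda Q+O_\beta(1)$ under both solution concepts.

### 4.3 Incomplete Information Game

A platform might hope to manage with fewer reports by concealing the types or by drawing the service order by lottery. Such devices cannot improve the order of growth in the worst case.

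**Theorem 4.8.** *Fix $t_0$. Let the types, no longer indexed in increasing order, be drawn from any common prior with finite means, and let each vessel initially know only its own type. Suppose some information policy with at most $K$ reports has a Bayesian Nash equilibrium in which, almost surely, no vessel waits. Then, whatever the service order,*

$$\mathbb E\,\#\{j:t_j<t_0\}\le1+g+\dots+g^{K-1},\qquad g=\frac{1+\beta}{1-\beta}.$$

The proof in Appendix D uses one kind of deviation: a vessel follows the equilibrium until it would move its ETA to $t_0$ or beyond, and then stops just short.

### 4.4 Illustrative Example

Let $\beta=1/2$, so that $L_K=2^K-1$. Take seven vessels with $t_j=j$, and let $t_0=8$. Under SFTW each vessel waits seven units, and $Q=7$. Three reports support the following ETAs.

| Vessel | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Start | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
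| After leg 1 | 1 | 2 | 3 | 8 | 9 | 10 | 11 |
| After leg 2 | 1 | 8 | 9 | 10 | 11 | 12 | 13 |
| After leg 3 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |

If vessel 7 holds top speed in leg 1, it passes three vessels and can berth at time 11. To stay ahead it must arrive by time 8, so its cost is at least $11-8/2=7$, which is its JIT cost. By Theorem 4.3(b), no policy achieves JIT with two reports.

## 5 Position Reports in Real-World Shipping

### 5.1 Calendar Time and Convex Fuel Consumption

Actual fuel consumption is convex in speed, which favours sailing at a steady pace. With frequent reports, the same mechanism supports this.

Suppose all vessels are at sea at time $0$. Vessel $i$ chooses a speed path $v(\tau)\in[0,1]$, measured as a fraction of its top speed, and arrives when $\int v=t_i$. Its cost is $B_i+\int_0^{s_i}F_i(v(\tau))\,d\tau$, where $F_i$ is convex and $F_i(0)=0$.

By Jensen's inequality, the least fuel needed to arrive at time $s$ is $\Phi_i(s)=sF_i(t_i/s)$, which is nonincreasing in $s$. We assume that $s+\Phi_i(s)$ is nondecreasing on $[t_i,\infty)$, so that fuel savings alone never justify berthing later.

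**Theorem 5.1.** *In this model, let $0<t_1<\dots<t_n$ and $v_j=t_j/b_j$. Suppose all ETAs are published at times $0,\Delta,2\Delta,\dots$, where*

$$(1-v_j)\Delta<\min\{t_{j+1}-t_j,\ v_{j+1}\}\qquad(1\le j<n).$$

*Then, under any tie-breaking rule, there is a Nash equilibrium in which each vessel $j$ sails at the constant speed $v_j$ and berths on arrival at $b_j$.*

Each vessel thus burns the least fuel compatible with its SFTW berthing time. The proof is in Appendix E. We do not claim a logarithmic report count in this model.

### 5.2 Orders of Magnitude

The mean wait at Port Hedland is about 25 service intervals [1]. The table gives $K^*(Q)$ for a peak queue of that size and for one four times as long. It evaluates (1) and is not an estimate from data.

| | $\beta=0$ | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.5$ |
|---|---|---|---|---|
| $Q=25$ | 25 | 16 | 9 | 5 |
| $Q=100$ | 100 | 28 | 14 | 7 |

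## 6 Discussion

Kitadai et al. [1] trace their small slack to the close spacing of types. That spacing matters because information is shared only once. The threshold in Theorem 4.3 depends on the types only through the peak queue, however dense the traffic is. A platform's refresh rate is therefore a design variable in its own right.

Fuel prices and information are complements. A carbon price that raises $\beta$ increases the exponential rate at which reports absorb a queue, even if it is too small to make any vessel willing to berth later.

The results have limits. We prove that JIT is an equilibrium outcome, and not that it is the only one. Theorem 4.7 uses common linear fuel savings, our tie rule and, for $\beta>0$, the commitment to stop reporting. Whether that commitment can be dropped remains open. The constant $\kappa_\beta$ from our proof is large, so for moderate queues the useful subgame perfect bound is $Q$. Finally, we assume exact observation and no weather delays. Noise can destroy gradual cooperation in related games [22].

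## 7 Conclusion

In the deterministic FCFS queue studied here, refreshed information can remove all anchorage waiting without payments and without changing any berthing time. If vessels ignore fuel, each report removes one place from the queue. If they value it, the queue that can be removed grows geometrically with the number of reports. Public position reports are optimal in the worst case, and a stopping rule makes the required threats credible at the price of a bounded number of extra reports.

## Appendix A. Proof of Theorem 4.3 and Corollary 4.4

**Theorem 4.3(a).** Put $q_k=L_{K-k}$ and define the plan

$$\hat e_j^k=\max\{t_j,\ b_{j-q_k}\}.$$

It is nondecreasing in $j$ and in $k$. We have $\hat e^0=t$ by Lemma 4.1(a), and $\hat e^K=b$. Each vessel follows the plan as long as all reports agree with it, and otherwise keeps its ETA. These strategies are punctual and yield JIT.

Suppose vessel $i$ alone deviates, first in leg $k$. Every other vessel $j$ then arrives at $\hat e_j^k$, and these vessels remain in index order. Let $i$ be served $m$-th. If $m\ge i$, its cost is at least $(1-\beta)b_i$ by Lemma 4.1(b).

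Suppose $m<i$, so that $i$ is served before vessel $m$. Then $s_i\le\hat e_m^k$. The ETA of vessel $m$ is constant after leg $k$, so the overtaking occurred in leg $k$, and $\hat e_i^{k-1}\le e_i^k<\hat e_m^k$. Since $t_m\le t_i$, this forces $\hat e_m^k=b_{m-q_k}$ and $b_{i-q_{k-1}}<b_{m-q_k}$. By (1),

$$i-m\le q_{k-1}-1-q_k\le\frac{\beta q_k}{1-\beta}. \tag{6}$$

As $t_i\le b_m$, Lemma 4.1(a) gives $b_m=b_i-(i-m)$. It also gives $s_i\le b_{m-q_k}\le b_m-q_k$. Therefore

$$c_i\ge b_m-\beta(b_m-q_k)=(1-\beta)b_i-(1-\beta)(i-m)+\beta q_k\ge(1-\beta)b_i. \tag{7}$$

No deviation is profitable. ∎

**Theorem 4.3(b).** Assume $Q\ge1$. The vessels waiting at a peak time under SFTW have consecutive indices $p,\dots,p+Q-1$, and their types are less than $b_p$. If $Q=\#\{j:t_j<t_0\}$, we may take $p=1$.

Let $q_k$ be the largest $q\ge1$ such that $e_{p+q-1}^k<b_p$ has positive probability in the equilibrium, or $0$ if there is none. Then $q_0\ge Q$ and $q_K=0$.

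Fix $k\ge1$ with $q_{k-1}\ge1$, and let $i=p+q_{k-1}-1$. The event $E=\{e_i^{k-1}<b_p\}$ has positive probability, and vessel $i$ knows whether it has occurred. On $E$, leg $k$ is almost surely played, because $s_i=b_i\ge b_p$. Consider the deviation in which, on $E$, vessel $i$ chooses

$$x=\max\{e_i^{k-1},\ b_p-\varepsilon\}<b_p$$

in leg $k$ and keeps it.

The moves of the others up to and including leg $k$ are unaffected, and ETAs never decrease. So, almost surely, at most $q_k$ other vessels with index at least $p$ arrive before $b_p$.

By punctuality, each vessel $j<p$ arrives by $b_j$. Any set $A$ of these vessels therefore has $Z(A)\le b_p$, by Lemma 4.1(c). This is the only use of punctuality, and it is vacuous when $p=1$. Adding the remaining vessels ahead of $i$ one at a time gives $B_i\le b_p+q_k$.

On $E$ the deviation thus costs at most $(1-\beta)b_p+q_k+\beta\varepsilon$. The equilibrium cost is $(1-\beta)b_i\ge(1-\beta)(b_p+q_{k-1}-1)$. Letting $\varepsilon\to0$ gives

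$$q_{k-1}\le1+\lfloor q_k/(1-\beta)\rfloor.$$

This also holds when $q_{k-1}=0$. Backward induction gives $q_k\le L_{K-k}$, and so $Q\le L_K$. ∎

**Corollary 4.4(a).** The proof of Theorem 4.3(a) shows that every deviation has $B_i-b_i\ge\beta(s_i-b_i)$. Also $B_i-b_i\ge s_i-b_i$. The larger of these two right-hand sides is at least $\phi_i(s_i)-\phi_i(b_i)$. ∎

**Corollary 4.4(b).** Use the plan $\hat e_j^k=\max\{t_j,b_{j-q_k}+\varepsilon_k\}$, where $1>\varepsilon_0>\dots>\varepsilon_K=0$. It is strictly increasing in $j$ and nondecreasing in $k$. It ends at $b$, and it starts at $t$ because $q_0>Q$.

A deviator $i$ served in position $m<i$ has $\hat e_i^{k-1}\le s_i\le\hat e_m^k$. Since $t_m<t_i$ and $\varepsilon_k<\varepsilon_{k-1}$, we again obtain $b_{i-q_{k-1}}<b_{m-q_k}$, and hence (6). This is impossible if $\beta q_k=0$. Otherwise the last inequality of (6) is strict, since $\beta$ is irrational. The lower bound in (7) falls by only $\beta\varepsilon_k$, so the deviation is unprofitable when $\varepsilon_0$ is small enough. ∎

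## Appendix B. Proofs of Lemmas 4.5 and 4.6

For a mixed profile $\sigma$, write $c_m(x)$ for the expected cost of rank $m$ when it plays $x$ against $\sigma_{-m}$. Choose $H$ with $(1-\beta)H>\max\{t_0,f_n\}+n$. Playing $f_m$ costs at most $\max\{t_0,f_n\}+n$, so actions above $H$ are strictly dominated. We may therefore restrict rank $m$ to $[f_m,H]$.

**Lemma 4.5.** We use finite approximations, in the manner of [21]. Take increasing finite subsets of $[0,H]$ that contain $f_1,\dots,f_n$ and have dense union. Let $\sigma^\nu$ be a mixed equilibrium of the game restricted to the $\nu$-th set. Along a subsequence, $\sigma^\nu$ converges weakly to some $\sigma$, and the equilibrium costs converge to numbers $C_m$. We claim that $C_m\le c_m(x)$ for every $x\in[f_m,H]$.

* Suppose $x>f_m$ is not an atom of any $\sigma_l$. The cost of $m$ is continuous at $(x,s_{-m})$ for $\sigma_{-m}$-almost every $s_{-m}$. Deviations to grid points tending to $x$ give the claim.
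* For any other $x>f_m$, take such non-atoms $x'\uparrow x$. Lemma 4.1(c) gives $c_m(x')\le c_m(x)+\beta(x-x')$, and the claim follows.
* At $x=f_m$, the vessels ahead of $m$ are exactly those $l<m$ with $s_l\le f_m$. These are closed conditions, so by Lemma 4.1(c) the cost is upper semicontinuous in $(f_m,s_{-m})$. The portmanteau theorem gives the claim.

The total cost is a continuous function of $s$, since it depends only on the sorted arrival times. Hence $\sum_mC_m=\sum_m\int c_m\,d\sigma_m$. With the claim, this gives $\int c_m\,d\sigma_m=C_m\le c_m(x)$ for all $m$ and $x$. So $\sigma$ is an equilibrium.

The same argument applies to equilibria $\sigma^\nu$ of games $\Gamma(f^\nu)$ with $f^\nu\to f$. The equilibrium correspondence therefore has a closed graph, and locally its values lie in a fixed compact set. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

**Lemma 4.6.** Call $x$ *optimal* for $j$ if $c_j(x)=C_j$. Optimal actions have full $\sigma_j$-measure, so they are dense in the support of $\sigma_j$.

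*Step 1: $C_j\le C_m$ for $j<m$.* Let $x$ be the least point of the support of $\sigma_m$, and let $x'\ge x$ be optimal for $m$. Rank $j$ can play $x$, and it is then almost surely ahead of $m$. Any third vessel ahead of $j$ at $x$ would also be ahead of $m$ at $x'$. By Lemma 4.1(c),

$$C_j\le c_j(x)\le C_m+\beta(x'-x).$$

Let $x'\to x$.

*Step 2: proof of (4).* Let $y$ be the largest point in the supports of $\sigma_1,\dots,\sigma_m$. If one of these has an atom at $y$, let $j\le m$ be the largest index that does, and put $y^\nu=y$. Otherwise take any $j\le m$ whose support contains $y$, with optimal actions $y^\nu\to y$.

In both cases, when $j$ plays $y^\nu$, it is behind all other ranks in $\{1,\dots,m\}$ with probability tending to $1$. By Lemma 4.1(b) and Step 1,

$$C_m\ge C_j\ge\max\{b_m,y\}-\beta y. \tag{8}$$

The right-hand side is at least $(1-\beta)b_m$.

*Step 3: proof of (5).* If $y\le f_l$, then (8) gives $C_m\ge b_m-\beta f_l$. If $y>f_l$, fix $\nu$ with $y^\nu>f_l$, and let rank $l$ play some $x\in(f_l,y^\nu)$. Every vessel ahead of it, except possibly $j$, would be ahead of $j$ at $y^\nu$. By Lemma 4.1(c),

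$$C_l\le c_l(x)\le C_j+1+\beta(y^\nu-x).$$

Letting $x\uparrow y^\nu$ gives $C_l\le C_m+1$. ∎

## Appendix C. Proof of Theorem 4.7

For $\beta=0$, use the strategies of Theorem 4.3(a) with $K=Q$. When all others keep their ETAs, doing the same is a best reply by Lemma 4.1(c). These strategies are therefore subgame perfect. From now on let $0<\beta<1$, and put $\theta=\min\{\beta,1-\beta\}$.

**Step 1: the plan.** For integers $k\ge1$ and $q\ge0$, define

$$d(k,q)=\Big\lfloor\frac{\min\{k-1,q\}}3\Big\rfloor,\qquad J(k,q)=\max_M\ \frac{1-\beta^M}{1-\beta}\,(\beta q-M-1)^+.$$

The maximum is over integers $1\le M\le\theta d(k,q)-1$, and $J(k,q)=0$ if there are none.

Put $q_0=Q$. While $q_{k-1}\ge1$, let $q_k$ be the least integer $q\ge0$ with

$$q_{k-1}-1-q\le J(k,q). \tag{9}$$

Since $q=q_{k-1}-1$ satisfies (9), the sequence is strictly decreasing. Let $K\le Q$ be the index with $q_K=0$. The plan is

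$$\hat e_j^k=\max\Big\{b_{j-q_k},\ \max_{0\le z\le k}\min\{t_{j+z},b_{j-z}\}\Big\}. \tag{10}$$

The term $z=0$ equals $t_j$, and the terms $z\ge1$ form the rear guard. The plan is nondecreasing in $j$ and $k$, with $\hat e^0=t$ and $\hat e^K=b$.

For $j<i$ and $1\le z\le k$, we have $\min\{t_{j+z},b_{j-z}\}\le\min\{t_{i+z-1},b_{i-z+1}\}\le\hat e_i^{k-1}$. Together with $t_j\le t_i$, this gives

$$\hat e_j^k\le\max\{b_{j-q_k},\ \hat e_i^{k-1}\}\qquad(j<i). \tag{11}$$

Vessels follow (10) as long as every report agrees with it. If a report does not, the platform declares the coming leg to be the last, and the vessels play the equilibrium of $\Gamma(f)$ selected in Lemma 4.5. Play is then an equilibrium in every subgame off the plan. It remains to check deviations from the plan.

**Step 2: the state after a deviation.** Suppose vessel $i$ alone deviates in leg $k$ and has rank $m$ afterwards. If $m\ge i$, its expected cost is at least $(1-\beta)b_i$. This follows from (4) when $k<K$, and from Lemma 4.1(b) when $k=K$.

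Suppose $m<i$, and write $q=q_k$. Then $\hat e_i^{k-1}\le e_i^k<\hat e_m^k$, so (11) gives

$$\hat e_i^{k-1}<b_{m-q}. \tag{12}$$

In particular $m-q\ge1$ and $b_{i-q_{k-1}}<b_{m-q}$. By (9),

$$1\le i-m\le q_{k-1}-1-q\le J(k,q).$$

Thus $q\ge1$ and $k<K$. Let $M$ attain the maximum in $J(k,q)$, and put $d=d(k,q)\ge1$.

Since $3d\le k-1$, the term $z=3d$ occurs in $\hat e_i^{k-1}$. Since $3d\le q$, we have $b_{i-3d}\ge b_{m-q}$. So (12) forces

$$t_{i+3d}<b_{m-q}. \tag{13}$$

Hence $i+3d\le n$, and Lemma 4.1(a) gives $b_l=b_i+l-i$ for $m-q\le l\le i+3d$.

Let $f$ be the sorted vector of ETAs after the deviation. For $m<l\le i$, rank $l$ is held by vessel $l-1$, so (11) and (12) give

$$f_l\le b_l-q\qquad(m<l\le i). \tag{14}$$

Rank $i+d$ is held by vessel $i+d$. Every term of (10) for this vessel is at most $b_{i-d}$. For the first term use $q\ge3d$. For $z\le2d$ use (13), and for $z>2d$ use $b_{i+d-z}\le b_{i-d}$. Therefore

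$$f_{i+d}\le b_i-d. \tag{15}$$

**Step 3: the deviator does not gain.** Let $C_l$ be the cost of rank $l$ in the final race, and put $D_l=C_l-(1-\beta)b_i$. We must show that $D_m\ge0$.

Apply (5) to ranks $i$ and $i+d$, and use (15) and (4). This gives

$$D_i\ge\min\{\beta d,\ (1-\beta)d-1\}\ge\theta d-1\ge M.$$

Define $a_r=\frac{1-\beta^r}{1-\beta}(\beta q-M-1)$. This sequence is increasing, with

$$a_0=0,\qquad a_{r+1}=\beta a_r+\beta q-M-1,\qquad a_M=J(k,q).$$

We claim that for $0\le r\le M$,

$$D_{i-z}\ge M-r\qquad\text{for all integers }0\le z\le\min\{a_r,\ i-m\}. \tag{16}$$

The case $r=0$ has just been proved. Assume (16) for some $r<M$. It suffices to consider $a_r<z\le\min\{a_{r+1},i-m\}$. Put $l=i-\lfloor a_r\rfloor$, so that $m\le i-z<l\le i$. The induction hypothesis gives $D_l-1\ge M-r-1$. By (14),

$$b_{i-z}-\beta f_l-(1-\beta)b_i\ \ge\ -z+\beta(\lfloor a_r\rfloor+q)\ \ge\ -a_{r+1}+\beta a_r+\beta q-1\ =\ M.$$

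Inequality (5) for ranks $i-z$ and $l$ now gives $D_{i-z}\ge M-r-1$, which completes the induction.

Since $i-m\le a_M$, we may take $r=M$ and $z=i-m$ in (16). This gives $D_m\ge0$, so the strategies are subgame perfect.

**Step 4: the number of reports.** All constants in this step depend only on $\beta$. Recall that $\lambda=1/(1-\beta)$. For $k<K$, the minimality of $q_k$ in (9) gives

$$q_{k-1}-q_k>J(k,q_k-1).$$

Let $k_0$ be a large integer, and let $I$ be the set of $k$ with $k\ge k_0$ and $q_k\ge k_0$. This is an interval, possibly empty, which omits at most $2k_0$ of the indices $1,\dots,K$.

For $k\in I$, put $M_k=\lfloor\frac\theta4\min\{k,\sqrt{q_k}\}\rfloor$. If $k_0$ is large enough, then $1\le M_k\le\theta d(k,q_k-1)-1$. Hence

$$J(k,q_k-1)\ge\lambda\big(\beta q_k-\beta^{M_k}q_k-M_k-2\big).$$

Since $1+\lambda\beta=\lambda$, it follows that

$$q_{k-1}\ge\lambda(1-\eta_k)q_k,\qquad \eta_k=\beta^{M_k}+\frac{M_k+2}{q_k}=O\big(\beta^{\theta k/4}+q_k^{-1/2}\big). \tag{17}$$

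Increase $k_0$ so that $1-\eta_k\ge\max\{\lambda^{-1/2},1/2\}$ on $I$. Then $q_{k-1}\ge\lambda^{1/2}q_k$ on $I$. So $\sum_{k\in I}q_k^{-1/2}$ is bounded by a geometric series, and $\sum_{k\in I}\eta_k=O(1)$.

Multiplying (17) over $I$ gives

$$Q\ge\lambda^{|I|}\exp\Big(-2\sum_{k\in I}\eta_k\Big).$$

Therefore $K\le|I|+2k_0\le\log_\lambda Q+O(1)$. By (3), $K\le K^*(Q)+\kappa_\beta$. ∎

## Appendix D. Proof of Theorem 4.8

In the equilibrium, let $A_k=\{i:e_i^k<t_0\}$, $X_k=|A_k|$ and $Y_k=X_{k-1}-X_k$. Nobody waits, so almost surely $X_K=0$ and $c_i=(1-\beta)B_i$. Expected costs are finite, because top speed secures a finite expected cost. We must bound $\mathbb EX_0$.

**Step 1: a moment inequality.** Fix $0\le k<K$. For $i\in A_k$, let $\ell(i)>k$ be the first leg in which $i$ chooses an ETA of at least $t_0$. Consider the deviation in which $i$, if it belongs to $A_k$, replaces that move by $\max\{e_i^{\ell(i)-1},t_0-\varepsilon\}$ and keeps this ETA. The deviation uses only the vessel's own information.

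The moves of the others through leg $\ell(i)$ are unchanged, so only members of $A_{\ell(i)}$ can be served before $i$. By Lemma 4.1(c), it berths by $t_0+X_{\ell(i)}$. Letting $\varepsilon\to0$ in the equilibrium condition and summing over $i$ gives

$$(1-\beta)\,\mathbb E\sum_{i\in A_k}(B_i-t_0)\le\mathbb E\sum_{l>k}Y_lX_l.$$

Berthing times are at least $t_0$ and at least one unit apart, so the sum on the left is at least $\binom{X_k}2$. Counting the pairs in $A_k$ gives

$$\binom{X_k}2=\sum_{l>k}\Big[\binom{Y_l}2+Y_lX_l\Big].$$

Hence $\sum_{l>k}\mathbb E\binom{Y_l}2\le\beta\,\mathbb E\binom{X_k}2$. As $\sum_{l>k}Y_l=X_k$, this reads

$$\sum_{l>k}\mathbb EY_l^2\le\beta\,\mathbb EX_k^2+(1-\beta)\,\mathbb EX_k. \tag{18}$$

**Step 2: solving the inequality.** Put

$$y_r=(\mathbb EY_{K+1-r}^2)^{1/2},\qquad a_r=y_1+\dots+y_r,\qquad u_r=1+(g-1)a_r,$$

with $a_0=0$. By Minkowski's inequality, $\mathbb EX_{K-r}\le(\mathbb EX_{K-r}^2)^{1/2}\le a_r$. So (18) gives

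$$\sum_{l\le r}y_l^2\le\beta a_r^2+(1-\beta)a_r\qquad(1\le r\le K).$$

Substitute $a_r^2=\sum_{l\le r}y_l(y_l+2a_{l-1})$ and divide by $1-\beta$. This yields $\sum_{l\le r}y_l(y_l-u_{l-1})\le0$. Since $y(y-u)\ge u(y-u)$,

$$\sum_{l\le r}u_{l-1}^2\Big(\frac{y_l}{u_{l-1}}-1\Big)\le0\qquad(1\le r\le K).$$

The weights $u_{l-1}^{-2}$ are positive and nonincreasing, so summation by parts gives $\sum_{l\le K}y_l/u_{l-1}\le K$.

If $\beta=0$, this says $a_K\le K$. If $\beta>0$, the inequality of arithmetic and geometric means gives

$$u_K=\prod_{l\le K}\Big(1+(g-1)\frac{y_l}{u_{l-1}}\Big)\le g^K.$$

In both cases $\mathbb EX_0\le a_K\le1+g+\dots+g^{K-1}$. ∎

## Appendix E. Proof of Theorem 5.1

The ETA of vessel $j$ at time $\tau$ is $t_j+\int_0^\tau(1-v)$ until it arrives, and $s_j$ afterwards. It never decreases. At the constant speed $v_j$ it equals

$$\hat e_j(\tau)=t_j+(1-v_j)\min\{\tau,b_j\}.$$

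The gap $\hat e_{j+1}-\hat e_j$ is affine on $[0,b_j]$, with end values $t_{j+1}-t_j$ and $v_{j+1}(b_{j+1}-b_j)\ge v_{j+1}$. It is nondecreasing afterwards. The condition on $\Delta$ therefore gives

$$\hat e_j(\tau+\Delta)<\hat e_i(\tau)\qquad\text{for all }j<i\text{ and }\tau\ge0. \tag{19}$$

Let each vessel $j$ sail at speed $v_j$ until some report differs from $\hat e$, and at top speed from then on. Suppose vessel $i$ alone deviates.

If no report shows the deviation, then $s_i=B_i=b_i$. Otherwise, let it first show at time $\tau+\Delta$. Then $s_i\ge\hat e_i(\tau)$, while each $j<i$ arrives at $\hat e_j(\tau+\Delta)$. By (19), all these vessels are served before $i$.

In both cases $B_i\ge\max\{b_i,s_i\}$, by Lemma 4.1(b). The cost of $i$ is therefore at least $\max\{b_i,s_i\}+\Phi_i(s_i)$. Since $\Phi_i$ is nonincreasing and $s+\Phi_i(s)$ is nondecreasing, this is at least $b_i+\Phi_i(b_i)$, its cost under the plan. ∎
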